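# Packet Routing in $O(\text{Congestion}+\text{Dilation})$ Steps with Slowly Varying Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Leighton, Maggs, and Rao that packets with fixed edge-simple paths of congestion $c$ and dilation $d$, in any network, can be delivered in $O(c+d)$ steps using edge queues of constant size. The proof repeats a single refinement step, which controls the time and the queue size together, and it relies only on the Lovász Local Lemma and Hoeffding's inequality. Like the original, it is an existence proof with large constants.

## 1 Introduction

Packets that share a network compete for its wires. Even after a path has been chosen for every packet, someone must decide when each packet moves, and these decisions determine both the delivery time and the storage needed along the way.

We work in the *store-and-forward* model of Leighton, Maggs, and Rao [6]. The network is a graph, and each of finitely many packets is given a path in it. The paths are *edge-simple*, meaning that none of them repeats an edge. Time passes in synchronous steps. During a step a packet either stays where it is or crosses the next edge of its path, and no edge may be crossed by two packets. A *schedule* gives the step at which each crossing takes place.

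A packet starts in an *initial queue* at its origin and ends in a *final queue* at its destination. Between crossings it is held in the *edge queue* at the end of the edge that it crossed last. An edge may be crossed only if its queue has room when the step begins. The initial and final queues are dictated by the instance, so *queue size* always refers to the edge queues.

Two parameters limit the speed of any schedule. The *congestion* $c$ is the greatest number of paths through one edge, and the *dilation* $d$ is the greatest number of edges on one path. No schedule is shorter than $\max(c,d)$. The main theorem of [6] says that $O(c+d)$ steps are always enough, even with queues of constant size.

This paper gives a simpler proof of that theorem, queue bound included. In Section 2 we construct a random delay that is exactly uniform at every edge of a path, changes very little from one edge to the next, and is independent at distant edges. In Section 3 we add such delays repeatedly, over smaller and smaller ranges, until the traffic on every edge is spread evenly.

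The plan of the proof is that of [6]. From there we take the idea of bounding the congestion in ever shorter frames of time by random delays and the Local Lemma, the idea of spreading a delay along a path to keep the queues small, and the final slowdown by a constant factor. Much of the work in [6] arises because delays are inserted near the ends of blocks of time, which spoils the congestion bound there. The blocks are therefore recentered, the Local Lemma is applied again, and several regions of each block are analyzed separately.

The simplest earlier proof that we know of, and the closest to ours, is due to Rothvoss [9]; it is also the basis of the recent dynamic algorithm of Haeupler et al. [3]. Rothvoss divides each path into a nested family of blocks with random waiting times. He fixes these times one level at a time while bounding conditional expected loads, which takes both upper and lower bounds on conditional crossing probabilities. For the queue bound he gives a second construction, in which the blocks are shifted and the edges are shared out among the levels, and he proves his main lemma again for it. We follow him in attaching random variables to stretches of a path and in allowing polynomially small losses that have a bounded sum.

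The new ingredient here is the delay of Section 2. Since its distribution is the same at every edge, the ends of blocks need no attention and the proof has no cases. The induction concerns one deterministic set of crossing times, so there are no nested blocks or conditional loads to track. The first refinement is the same as all the others, and the queue bound needs no second construction. The delay is built from two familiar facts: a uniform point on a circle stays uniform when it is rotated, and folding the circle in half gives a uniform point on an interval. We do not know of an earlier use of this construction in routing.

Other work has pursued goals that we do not. Leighton, Maggs, and Richa [7] find the schedules in polynomial time. Scheideler [10], Peis and Wiese [8], and Harris and Srinivasan [4] lowered the constant in the length, the last to $6.73(c+d)$, and Scheideler also showed that queues of size 2 suffice for length $O(c+d)$. Our constants are far larger, and we give no algorithm.

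As observed in [6], the theorem also applies to job shops in which every operation takes unit time and no job visits a machine twice. We record this as Corollary 3.5. Feige and Scheideler [2] showed that the analogous bound fails for operations of arbitrary length. For such operations, a recent preprint [11] treats flow shops by shifting blocks of consecutive operations, with the shifts chosen by vector balancing.

## 2 A slowly varying delay

Suppose that no edge is crossed more than $\rho L$ times in any time interval of length $L$, and that every crossing is then postponed by an amount uniform in $[0,L]$. The expected rate of crossings on each edge becomes at most $\rho$ at every instant. We would like to conclude, using the Local Lemma, that the delays can be chosen so that shorter intervals have density not much above $\rho$.

Neither obvious way of drawing the delays works. If a packet keeps one delay for its whole path, the dependence in the Local Lemma grows with $d$, which may be far larger than $L$. If it draws a new delay at each edge, its crossings fall out of order. The following construction avoids both problems.

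Fix a real number $L>0$ and a positive integer $B$. Let $x_0,x_1,x_2,\dots$ be independent and uniform in $[0,2L]$. For an integer $j\ge 0$, write $j/B=k+\lambda$, where $k$ is an integer and $0\le\lambda<1$, and define

$$y(j)=(1-\lambda)\,x_k+x_{k+1}+\lambda\,x_{k+2},$$

$$u(j)=\text{the distance from } y(j) \text{ to the nearest integer multiple of } 2L.$$

**Lemma 2.1** *The function $u$ takes values in $[0,L]$ and has the following properties.*

1. *Each $u(j)$ is uniformly distributed in $[0,L]$.*
2. *For every outcome and every $j$, we have $|u(j+1)-u(j)|\le 2L/B$.*
3. *Each $u(j)$ is computed from three of the variables $x_i$, and each variable is used for at most $3B$ values of $j$.*

**Proof:** For any fixed $x_k$ and $x_{k+2}$, the term $x_{k+1}$ makes $y(j)$ uniform on an interval of length $2L$, and hence uniform modulo $2L$. Its distance to the nearest multiple of $2L$ is therefore uniform in $[0,L]$.

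Setting $\lambda=1$ in the formula for $y$ gives $x_{k+1}+x_{k+2}$, which is also its value for $k+1$ and $\lambda=0$. Thus $y(j+1)-y(j)=(x_{k+2}-x_k)/B$ for every $j$. This is at most $2L/B$ in absolute value, and $u$ changes by no more than $y$ does.

Finally, $x_i$ is used only when $k\in\{i-2,i-1,i\}$, and each $k$ arises from $B$ values of $j$. $\square$

## 3 A schedule of length $O(c+d)$

We now prove the theorem. Until the very end, crossings take place at real times, and several packets may use an edge at once. We start by letting all of the packets leave together and move at the same speed. Each refinement then shrinks by a factor of 8 the intervals in which congestion is under control, while barely changing the speed of any packet. Once these intervals have constant length, rounding the times and slowing down gives a legal schedule.

We use two standard tools.

**Lemma 3.1 (Lovász Local Lemma [1])** *Consider finitely many events, each of probability at most $p$. Suppose that each is mutually independent of a collection consisting of all but at most $b$ of the others, where $b\ge1$. If $4pb<1$, then some outcome avoids all of the events.* $\square$

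**Lemma 3.2 (Hoeffding [5])** *If $X$ is a sum of at most $m$ independent random variables with values in $[0,1]$, then $\Pr[X\ge \mathrm{E}[X]+z]\le e^{-2z^2/m}$ for every $z>0$.* $\square$

### 3.1 The refinement step

A *hop* is a pair $(P,j)$, where $P$ is a packet whose path has at least $j\ge1$ edges. The hop is *on* the $j$th edge of that path. A *timetable* $t$ assigns a real time $t(P,j)$ to every hop. The differences $t(P,j+1)-t(P,j)$ are its *gaps*. For a positive integer $n$, a timetable is *$n$-regular* if

- **(a)** for every edge $g$, every closed interval of length $n^3$ contains the times of at most $n^3+n^2$ hops on $g$, and
- **(b)** every gap lies between $2-1/n$ and $2+1/n$.

**Lemma 3.3** *Suppose that the paths are edge-simple and that $n\ge 2^{15}$ is an integer. Then any $2n$-regular timetable can be made $n$-regular by increasing each of its times by an amount between $0$ and $8n^3$.*

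**Proof:** Let $t$ be the given timetable, and put $L=8n^3$ and $B=4nL$. By (a), every closed interval of length $L$ contains the times of at most $(1+\frac1{2n})L$ hops on any one edge. Give each packet $P$ its own independent copy $u_P$ of the function of Lemma 2.1, and set

$$t'(P,j)=t(P,j)+u_P(j).$$

Each time increases by between $0$ and $L$. Each gap was within $1/(2n)$ of 2 and changes by at most $2L/B=1/(2n)$, so $t'$ satisfies (b) for every outcome. We must find an outcome for which it satisfies (a).

Call $W=[a,\,a+n^3+1]$ a *window* if $a$ is an integer. Every closed interval of length $n^3$ lies in a window. For an edge $g$ and a window $W$, let $X$ be the number of hops $h$ on $g$ with $t'(h)\in W$. The *bad event* for $(g,W)$ is that $X>n^3+n^2$. It suffices to avoid all of the bad events.

A hop $h$ on $g$ can contribute to $X$ only if

$$a-L\le t(h)\le a+n^3+1,$$

in which case we call it a *candidate* for $(g,W)$. This range has length at most $2L$, so $(g,W)$ has at most $2(1+\frac1{2n})L\le 3L$ candidates. Conversely, a given hop satisfies the inequalities for at most $L+n^3+2\le 2L$ integers $a$, so it is a candidate for at most $2L$ pairs. We discard the pairs with no candidates, leaving finitely many bad events.

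We first bound the probability of a bad event. By Lemma 2.1, $t'(h)$ is uniform in $[t(h),t(h)+L]$. Summing the densities over the hops on $g$ gives

$$\mathrm{E}[X]=\int_W\frac{\#\{h\text{ on }g:\ s-L\le t(h)\le s\}}{L}\,ds\le (n^3+1)\Bigl(1+\frac1{2n}\Bigr)\le n^3+\frac34n^2 .$$

Since the paths are edge-simple, the candidates belong to different packets. Hence $X$ is a sum of at most $3L=24n^3$ independent indicator variables. By Lemma 3.2 with $z=n^2/4$, the bad event has probability at most

$$p=\exp\Bigl(-\frac{2(n^2/4)^2}{24n^3}\Bigr)=e^{-n/192}.$$

Next we bound the dependence. A bad event is determined by the delays of at most $3L$ candidates. Each delay is computed from 3 of the underlying independent variables, each variable is used by at most $3B$ hops, and each hop is a candidate for at most $2L$ pairs. The event therefore shares variables with at most

$$b=3L\cdot3\cdot3B\cdot2L=54L^2B<2^{17}n^{10}$$

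other bad events, and it is mutually independent of the rest.

Thus $4pb<2^{19}n^{10}e^{-n/192}$. The right side decreases for $n\ge1920$, and at $n=2^{15}$ it is less than $2^{169}e^{-170}<1$. By Lemma 3.1, some outcome avoids every bad event. $\square$

### 3.2 The main theorem

Let $n_0=2^{15}$ and $K=n_0^3+n_0^2$.

**Theorem 3.4** *In any network, packets whose paths are edge-simple, with congestion $c$ and dilation $d$, can be delivered in at most $K(10c+2d+1)=O(c+d)$ steps, with no two packets crossing an edge in the same step and with edge queues of size $4K=O(1)$. Moreover, each packet crosses consecutive edges of its path fewer than $4K$ steps apart.*

**Proof:** Let $n_1$ be the least power of 2 such that $n_1\ge n_0$ and $n_1^3\ge c$. The timetable that puts hop $(P,j)$ at time $2j$ is $n_1$-regular, because its gaps equal 2 and no edge has more than $c$ hops in all. Applying Lemma 3.3 for $n=n_1/2,\ n_1/4,\ \dots,\ n_0$ produces an $n_0$-regular timetable $t$.

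If $n_1=n_0$, no time has changed. Otherwise $n_1^3<8c$ by the minimality of $n_1$, and each time has increased by at most

$$n_1^3\Bigl(1+\frac18+\frac1{64}+\cdots\Bigr)=\frac87\,n_1^3<10c .$$

In both cases, all of the times in $t$ lie in $[0,\,10c+2d]$.

We now turn $t$ into a schedule. By (a), for each edge $g$ and integer $m$, at most $K$ hops $h$ on $g$ have $\lfloor t(h)\rfloor=m$. Assign them distinct steps among $Km+1,\dots,Km+K$. Then no two hops on an edge receive the same step, and the last step used is at most $K(10c+2d+1)$.

By (b), every gap lies in $[1,3]$, so $\lfloor t\rfloor$ increases by 1, 2, or 3 from one hop of a packet to the next. The assigned step therefore increases by at least $1$ and at most $4K-1$. In particular, every packet crosses its edges in the correct order.

It remains to bound the queues. A packet that is in the queue of edge $g$ when a step begins must have crossed $g$ during one of the preceding $4K-1$ steps. At most one packet crossed $g$ in each of them. Hence the queue holds at most $4K-1$ packets when a step begins, and a queue of size $4K$ always has room. $\square$

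**Corollary 3.5** *Consider a job shop in which every operation takes unit time, no job visits a machine twice, every machine is needed by at most $c$ jobs, and every job has at most $d$ operations. There is a schedule of length $O(c+d)$ in which each job waits $O(1)$ steps between operations, and only $O(1)$ jobs that have already started are ever waiting for the same machine.*

**Proof:** The proof of Theorem 3.4 never uses the fact that consecutive edges of a path meet at a node, so it applies with jobs as packets and machines as edges. This gives the bounds on the length and the waits. A job that has started and is waiting for a machine is served by it within $4K$ steps. The machine serves at most one job per step, so at most $4K$ such jobs are waiting at once. $\square$
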